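# Don't Blame the Regularizer! Shortcut Learning due to Monotone Losses and Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

In a perception task a stable feature determines the label, yet trained models often predict with a shortcut. The standard account blames the $\ell_2$ max-margin bias of gradient descent on cross entropy. Would another decreasing loss, another regularizer, or group annotations do better? We prove a lower bound for linear models that holds for every objective that prefers larger margins and every regularizer, convex or not, on any dataset presented in a random basis. Consider the linear perception task with dimension $d$, a strong shortcut, and $n$ samples of which $k\ll n$ contradict the shortcut. There the bound gives one sharp threshold for this entire family of methods. Above $d=2k\log(n/k)$, none of them beats chance on the worst group, even with annotations. Below it, plain cross entropy is already perfect. Losses that penalize large margins escape the bound, with exponentially fewer samples when $k$ is fixed. We then show that this escape closes for ReLU networks, which can clip their own margins. Under weight decay, optimal networks with exactly uniform margins have worst-group accuracy tending to zero. Finally, moving margin control to the first layer makes every global minimizer depend on the stable feature alone, for every loss, width and depth.

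## 1 Introduction

A *shortcut* is a feature whose relationship with the label holds in the training data and breaks elsewhere (Geirhos et al., 2020). Shortcut learning is most puzzling in *perception tasks*, where a stable feature determines the label and the shortcut adds no information.

Puli et al. (2023) explain the puzzle in a linear task. Gradient descent on cross entropy, which they call default-ERM, converges in direction to the $\ell_2$ max-margin classifier. That classifier can use the shortcut on most samples and memorize the rest through noise, even with fewer parameters than samples. A linear classifier with the *same* margin on all samples must instead use the stable feature. This led them to *margin control*, a family of losses that rise again once the margin passes a target.

Their explanation uses two particular ingredients: the exponential tail of the loss and the Euclidean norm. Both can be changed. Polynomially tailed losses have different limits (Ji et al., 2020) and respond to importance weights (Wang et al., 2022). Other optimizers and parameterizations induce other regularizers (Gunasekar et al., 2018). Group annotations allow group-specific margins and worst-group objectives (Sagawa et al., 2020a; Kini et al., 2021). Puli et al. leave open the case of polynomial tails. They also suggest, from experiments, that uniform margins with weight decay remain a good bias for overparameterized networks. So what must an inductive bias do in order to avoid shortcuts?

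We first show that, for linear models, it must stop preferring larger margins. Our main theorem treats all monotone functions of the training margins and all regularizers together. The objective may know the groups and the whole geometry of the sample. It only lacks knowledge of the basis in which the features are written. In the linear perception task, all these methods fail at the threshold where default-ERM fails. They do not lack information, since least squares solves the same instances exactly when $n>d$.

We next show that changing the loss is not enough for networks. Two ReLU units turn large, unequal margins into uniform ones at little cost in norm. The shortcut therefore returns under margin control, at every depth and width.

Finally, we give a bias that does work for networks in this task. It charges for the variance of the first layer's preactivations, which a later nonlinearity cannot hide. It needs only $d+1$ samples, one of which contradicts the shortcut.

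## 2 Shortcut learning in perception tasks due to monotone objectives

**Setup.** We use the task of Puli et al. (2023). The label $y$ and the shortcut $z$ lie in $\{-1,1\}$, and

$$x=[Bz,\ y,\ \delta],\qquad \delta\sim\mathcal N(0,I_{d-2})\text{ independent of }(y,z),\qquad B\ge1,\quad d\ge4. \tag{1}$$

Samples with $z=y$ form the *shortcut group* and the others form the *leftover group*. We condition on the $n\ge 2$ training pairs $(y_i,z_i)$ and let $k$ be the number of leftover samples. The *worst-group accuracy* of a predictor is the smallest, over the four values of $(y,z)$, of the probability that its test margin is positive. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants.

A regularizer that knows which coordinate is stable can simply name the answer. We therefore show the learner $Qx$, in training and at test time, where $Q$ is uniform on $SO(d)$ and independent of the data. This has no effect on rotation-equivariant methods such as default-ERM and least squares. A linear predictor $w$ has training margins

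$$m_i(w)=\langle w,Qa_i\rangle,\qquad a_i=y_ix_i .$$

Let $u=e_2$ be the stable direction. Our bounds depend on

$$\gamma=\max_{v\perp u,\ |v|\le1}\ \min_i\langle a_i,v\rangle,\qquad r=\max_i|a_i|,\qquad \omega=\frac r\gamma\sqrt{\frac{\log n}{d}}. \tag{2}$$

We call $\gamma$ the *bypass margin*. It is the best margin available without the stable feature, whose own margin is $1$. We assume $\gamma>0$ whenever it appears in a bound. In the regime of interest, $r$ is of order $\sqrt d$ and $\gamma$ is at least of order $\min(B,\sqrt{d/k})$; see Lemma 2.

### 2.1 No regularizer rescues a monotone objective

**Definition 1.** A *monotone objective* is a Borel function $J:\mathbb R^n\times\mathbb R^d\to(-\infty,\infty]$, chosen independently of $Q$, with the following property. If $w\neq0$, $J(m,w)<\infty$, and $m_i'>m_i$ for all $i$, then $J(sm',sw)<J(m,w)$ for some $s>0$. A *minimizer* is a $w$ that minimizes $J(m(w),w)$ with finite value.

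The main examples have the form $J(m,w)=\mathcal L(m)+R(w)$.

- If $\mathcal L$ strictly decreases when all margins increase, then $R$ can be **any** Borel function (take $s=1$). It may be nonconvex, discontinuous, or a hard constraint. It may be the penalty that weight decay induces through a deep, diagonal or convolutional linear network.
- If $\mathcal L$ is only nonincreasing, like the hinge loss or a hard-margin constraint, it suffices that $R$ strictly increases along rays (take $s$ just below $1$). This includes max-margin classification in every norm.

The objective may depend arbitrarily on the unrotated sample, including its group annotations. So $\mathcal L$ covers importance weights, subsampling, group-specific offsets and temperatures, and group DRO, each with any decreasing loss.

**Theorem 1.** *Let $a_1,\dots,a_n\in\mathbb R^d$ be any dataset, and let $u$ be any unit vector with $|\langle a_i,u\rangle|\le1$ for all $i$. Define $\gamma$ and $r$ by (2). For every monotone objective and every $\varepsilon\in[5/\gamma,1]$,*

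$$\mathbb P_Q\Big(\text{some minimizer }w\ne0\text{ has }\langle w,Qu\rangle\ge\varepsilon|w|\Big)\ \le\ 2\exp\Big(-\frac{(d-2)\,\varepsilon^4\gamma^2}{2400\,r^2}\Big).$$

The proof is in Appendix A.2. The usual argument for shortcut learning builds a competitor with a smaller penalty. That is impossible for an arbitrary $R$, so we keep the predictor and move the data.

Suppose the minimizer in some basis is aligned with the stable feature. One fixed rotation turns it toward the bypass direction and raises every margin, without changing $R(w)$. The gain survives small perturbations of the basis. So each basis in which the learner succeeds yields a whole ball of bases with a strictly smaller optimal value. Now split the successful bases at their median optimal value. The rotated lower half must be far from the upper half, and two far-apart subsets of $SO(d)$ cannot both be large.

**Early stopping and adaptive weights do not help either.** Theorem 1 concerns minimizers of a given objective. The next result covers entire training trajectories. Call $w\ne0$ *reachable* in a norm $\|\cdot\|$ if, for some $\theta\in\operatorname{conv}\{a_i\}$, it maximizes $\langle Q\theta,\cdot\rangle$ over the ball $\{w':\|w'\|\le\|w\|\}$.

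Run mirror descent from zero with a differentiable potential $\psi=\|\cdot\|^p$, $p>1$, and a nonincreasing loss. Its iterates satisfy $\nabla\psi(w_t)=Q\sum_i\alpha_ia_i$ with $\alpha_i\ge0$, so all nonzero iterates are reachable. This holds for any step sizes, minibatches, sample weights and stopping time, even ones chosen with knowledge of $Q$. Gradient descent is the Euclidean case.

**Theorem 2.** *In the setting of Theorem 1, every $w$ reachable in the Euclidean norm has $\langle w,Qu\rangle\le|w|/\gamma$. For any norm chosen independently of $Q$, with probability at least $1-1/n$, every $w$ reachable in that norm has*

$$\langle w,Qu\rangle\le\big(1/\gamma+C\omega^{1/4}\big)|w|.$$

The proof is in Appendix A.3.

### 2.2 One threshold for all monotone objectives

**Theorem 3.** *Fix $\eta\in(0,1)$ and consider a sequence of tasks (1) with $1\le k\le n/3$.*

*(a) Suppose that $d\ge(2+\eta)k\log(n/k)$, $\ d/k\to\infty$, $\ B\to\infty$ and $B\le\sqrt d$. Choose any monotone objective for each task. With probability tending to one, all its minimizers have worst-group accuracy at most $\frac12+o(1)$. The same holds for all predictors reachable in the Euclidean norm. It holds for those reachable in any given norm if also $\min(B^2,d/k)/\log n\to\infty$.*

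*(b) Suppose that $d\le(2-\eta)k\log(n/k)$ and $n/k\to\infty$. With probability tending to one, the $\ell_2$ max-margin classifier is exactly $Qu$ and has worst-group accuracy $1$.*

The proof is in Appendix A.4. Part (b) is a standard Gaussian-width calculation, included to show that the constant in (a) is optimal. The theorem has three consequences.

**First, the tail of the loss is irrelevant to this failure.** Polynomially tailed losses fail at every iteration of gradient descent, as does every other decreasing loss. This answers the question of Puli et al. (2023) about such losses.

**Second, default-ERM has asymptotically optimal sample complexity among all monotone objectives.** Default-ERM converges in direction to the classifier in (b) (Soudry et al., 2018). With a small leftover fraction $\pi=k/n$, it therefore succeeds once $n$ passes $d/(2\pi\log(1/\pi))$. No combination of decreasing loss, regularizer and annotations lowers even the leading constant.

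**Third, giving up monotonicity can save exponentially many samples.** For $n>d$, the uniform-margin classifier is almost surely a positive multiple of $Qu$ (Puli et al., 2023, Theorem 2). For fixed $k$, every monotone objective is still at chance or worse with $n=\lfloor k\,e^{d/((2+\eta)k)}\rfloor$ samples.

## 3 Shortcut learning in networks due to clipping

Margin control works for a linear model because unequal scores produce unequal margins. A network can separate the two. With $\sigma$ the ReLU, let

$$\operatorname{clip}(t)=\sigma(t+1)-\sigma(t-1)-1=\max(-1,\min(1,t)).$$

If all margins of $w$ are at least $1$, then $b\operatorname{clip}\langle w,\cdot\rangle$ has margin exactly $b$ on every training sample.

**Definition 2.** A class $\mathcal F$ of models with a complexity measure $R$, both independent of $Q$, is *$K$-clippable* if there is a norm $\|\cdot\|$ on $\mathbb R^d$, with dual $\|\cdot\|_*$, such that:

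1. $|f(x)-f(x')|\le R(f)\|x-x'\|_*$ for all $f\in\mathcal F$ and all $x,x'$;
2. for all $w\in\mathbb R^d$ and $b\in\mathbb R$, some $f\in\mathcal F$ with $R(f)\le K|b|\,\|w\|$ computes $b\operatorname{clip}\langle w,\cdot\rangle$.

A model $f$ is *$b$-economical* if $R(f)\le R(g)$ for every $g\in\mathcal F$ whose training margins all equal $b$.

Consider fully connected ReLU networks with weights $W_1,\dots,W_L$, depth $L\ge2$, hidden widths at least $2$, and unpenalized biases. Let $R(f)=\prod_l\|W_l\|$. For the Frobenius, spectral, entrywise $\ell_1$ and entrywise $\ell_\infty$ norms, this class is $4$-clippable (Lemma 3). The Frobenius norm corresponds to weight decay, and the $\ell_\infty$ norm is associated with AdamW (Xie and Li, 2024).

Now take any loss $\ell$, any $\lambda,p>0$, and any minimizer of

$$\frac1n\sum_i\ell\big(y_if(Qx_i)\big)+\lambda\sum_l\|W_l\|^p. \tag{3}$$

By Lemma 3, it is $b$-economical whenever $\ell(b)$ is at most its training loss. For margin control, $b$ can be the target margin. For a convex loss, $b$ can be the mean training margin, by Jensen's inequality.

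**Theorem 4.** *Consider task (1).*

*(a) Fix the training sample and a $K$-clippable class. With probability at least $1-1/n$ over $Q$, for every $b$, every $b$-economical $f$ and each value of $z$,*

$$\mathbb P\big(yf(Qx)>0\ \big|\ z,\ y=-z\big)\ \le\ \mathbb P\Big(yf(Qx)<\frac{48K|b|}{\gamma}\ \Big|\ z,\ y=z\Big)+C\omega .$$

*(b) Take ReLU networks with the Frobenius norm, and let $n\ge d$. With probability at least $1-e^{-n/2}$ over the sample, the following holds for all $Q$ and $b$. Every $b$-economical network with $\frac1n\sum_i|f(Qx_i)|\ge|b|/2$ has worst-group accuracy at most*

$$\exp\big(-\tfrac12(\gamma/4-6)_+^2\big).$$

The proof is in Appendix A.5. For (a), we split the stable direction into two parts. One is too small in the dual norm for an economical model to notice. The other is hidden by the Gaussian noise.

When $\gamma\to\infty$ and $\omega\to0$, part (a) describes a trade-off that holds for every loss and all four norms. A model that attains a fixed fraction of its target margin on most test points of the shortcut group must misclassify most of the leftover group.

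The extra condition in (b) is automatic for every convex loss and every $\lambda$. This covers cross entropy, the square loss, spectral decoupling (Pezeshki et al., 2021), and the constraint that all margins equal $b$. It also holds for the nonconvex margin-control losses once $\lambda$ is small enough that all training margins exceed $b/2$.

**So in the regime of Theorem 3(a) with $n\ge d$, uniform margins with weight decay give worst-group accuracy tending to zero.** Two hidden units already suffice, so the failure does not require overparameterization. The synthetic network experiment of Puli et al., in which margin control succeeds, has $k\approx300$ and $d=100$ and lies outside this regime.

## 4 Toward inductive biases for networks in perception tasks

Clipping hides the spread of the scores from the loss. The remedy is to charge for that spread before any nonlinearity acts. Let $\widehat\Sigma$ be the empirical covariance of the inputs, normalized by $n$. We replace weight decay on the first layer by the total variance of its preactivations:

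$$\frac1n\sum_i\ell\big(y_if(x_i)\big)+\lambda\Big(\operatorname{tr}\big(W_1\widehat\Sigma W_1^\top\big)+\sum_{l\ge2}\|W_l\|_F^2\Big). \tag{4}$$

This is weight decay on whitened inputs. It uses no annotations and is rotation equivariant, so we omit $Q$.

**Theorem 5.** *Suppose that $\widehat\Sigma$ is invertible and that $\langle u,x_i\rangle=y_i$ for all $i$. Take any loss $\ell:\mathbb R\to(-\infty,\infty]$, any $\lambda>0$, and ReLU networks of any depth and widths. In every minimizer of (4) with finite value, each row of $W_1$ is a multiple of $u$.*

*In task (1), the assumptions hold almost surely if $n\ge d+1$ and the sample contains at least three of the four values of $(y,z)$.*

The proof is in Appendix A.6. In task (1), such a network is constant on each class. **If it classifies the training set correctly, it has accuracy $1$ on every group, however overparameterized it is.** Theorems 4(b) and 5 can apply to the same data, architecture and loss. Changing only the first-layer penalty then moves the worst-group accuracy from nearly $0$ to $1$.

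## 5 Related work

Sagawa et al. (2020b) identify the mechanism of using a shortcut while memorizing the minority. Nagarajan et al. (2021) and Puli et al. (2023) study it with a perfect stable feature. The task, the group terminology and the uniform-margin principle used here come from Puli et al. These works analyze the $\ell_2$ max-margin classifier or gradient descent on exponentially tailed losses. Theorem 1 needs no assumption on the tail, the regularizer or the data distribution.

Zhai et al. (2023) show that dynamic reweighting does not change the limit of gradient descent for overparameterized models with square or logistic loss. They use the fact that updates stay in the span of the samples. The Euclidean case of Theorem 2 is the analogous observation for the cone, which remains restrictive when $n>d$. Wald et al. (2023) prove an impossibility result for interpolating linear rules in an overparameterized model. Chatterji et al. (2023) give minimax bounds governed by the minority size in nonparametric classes. Our bound applies when $n\gg d$, does not require interpolation, and holds on instances that least squares solves.

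Random rotations appear in the lower bounds of Ng (2004) and Warmuth et al. (2021) for rotation-invariant algorithms. There the rotated problem is statistically hard. Here it is easy, and the obstruction comes from monotonicity together with concentration on the rotation group. We know of no earlier use of the median argument behind Theorem 1.

The remaining tools are classical. Theorems 2 and 4(a) use the concentration of norms familiar from Dvoretzky's theorem (Milman and Schechtman, 1986). The calculation that produces $2k\log(n/k)$ follows sparse recovery (Chandrasekaran et al., 2012) and is closely related to the separability threshold of Candès and Sur (2020).

Lim et al. (2025) show that margin control can retain shortcuts for linear networks on Gaussian mixtures at the population level, because of variance within clusters. Theorem 4 gives a different failure, in the very task where linear margin control is exact. Treny Ortega (2026) finds experimentally that the advantage of an $\ell_\infty$ constraint over an $\ell_2$ constraint depends on the basis and disappears when the whole input is randomly rotated.

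Holstege et al. (2026) propose whitening for linear probes and connect it to uniform margins. The linear max-margin case of Theorem 5 is essentially theirs. Cao et al. (2023) connect batch normalization to uniform margins in linear models. Whitened inputs and the collapse of within-class variation also appear in Ergen and Pilanci (2021). Theorem 5 gives exact recovery of the stable feature for every loss, depth and width.

## 6 Discussion

In the linear perception task, shortcut learning does not depend on exponential tails or on Euclidean regularization. It occurs when large scores go unpunished, either because the loss is monotone or because the model can clip them. Penalizing the spread of the linear scores removes it in both cases.

The results have limits. The lower bounds for general regularizers concern a random basis, so they leave room for correct prior knowledge, such as sparsity of the stable feature. The network theorems concern optimal networks and do not describe training trajectories. Theorem 2 does not cover the finite-time iterates of Adam. Theorem 5, like the uniform-margin theorem it extends, needs a stable feature that is linear and has constant magnitude. Finding the right bias when that magnitude varies across samples remains open.

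## A Appendix: Proofs of Theorems 1–5

### A.1 Helper lemmas

**Fact 1** (Meckes, 2019, Theorem 5.17). *If $U$ is uniform on $SO(d)$ and $F$ is $1$-Lipschitz in the Frobenius metric, then $\mathbb P(F(U)\ge\mathbb EF+t)\le e^{-(d-2)t^2/24}$ for $t>0$.*

We use two consequences. First, if two sets $A,A'\subset SO(d)$ are at distance at least $s$, then

$$\min\{\mathbb P(A),\mathbb P(A')\}\le e^{-(d-2)s^2/96}. \tag{5}$$

Indeed, on one of the two sets, $F=\operatorname{dist}(\cdot,A)$ lies at least $s/2$ to one side of its mean. Second, for $d\ge3$, a $1$-Lipschitz function of a uniform unit vector in $\mathbb R^d$ deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$.

**Fact 2** (Gordon, 1985, with Gaussian concentration). *Let $\Xi$ be a standard Gaussian matrix, and let $S,T$ be nonempty compact sets of unit vectors of matching dimensions. Write $\operatorname{gw}(S)=\mathbb E\max_{s\in S}\langle g,s\rangle$, where $g$ is standard Gaussian. With probability at least $1-e^{-\tau^2/2}$,*

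$$\min_{s\in S}\max_{t\in T}\langle s,\Xi t\rangle\ge\operatorname{gw}(T)-\operatorname{gw}(S)-\tau .$$

**Truncated dual norms.** For a norm $\|\cdot\|$ and $\rho\ge0$, define

$$N_\rho(e)=\max\{\langle w,e\rangle:|w|\le1,\ \|w\|\le\rho\}=\min\{\rho\|p\|_*+|q|:p+q=e\}. \tag{6}$$

The equality is the formula for the support function of an intersection. The function $N_\rho$ is positively homogeneous and $1$-Lipschitz. It is continuous and nondecreasing in $\rho$, with $N_0=0$ and $N_\rho=|\cdot|$ for large $\rho$. Its mean $M(\rho)$ over the unit sphere therefore runs continuously from $0$ to $1$. By Fact 1, for every fixed $e$,

$$\mathbb P\Big(\big|N_\rho(Qe)-M(\rho)|e|\big|>t|e|\Big)\le2e^{-cdt^2}. \tag{7}$$

**Lemma 1.** *In task (1), if $0\le\varepsilon\le\frac12$ and $\langle w,Qu\rangle\le\varepsilon|w|$, then $w$ has worst-group accuracy at most $\frac12+\varepsilon$.*

*Proof.* Write $Q^\top w=[w_z,w_y,w_e]$. In some group the test margin is Gaussian with mean $w_y-B|w_z|$ and standard deviation $|w_e|$. The hypothesis gives $w_y\le\varepsilon(|w_y|+|w_z|+|w_e|)$, and hence $w_y\le2\varepsilon(|w_z|+|w_e|)$. Since $B\ge1$, the mean is at most $2\varepsilon|w_e|$. The accuracy is thus $0$ if $w_e=0$. Otherwise it is at most $\Phi(2\varepsilon)\le\frac12+\varepsilon$, where $\Phi$ is the standard normal distribution function. ∎

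In task (1), let $\Xi$ be the $n\times(d-2)$ standard Gaussian matrix with rows $y_i\delta_i$. For $\alpha\in\mathbb R^n$, let $\alpha_{\rm sh}$ and $\alpha_{\rm le}$ be the sums of its entries over the shortcut and leftover groups. Then

$$\sum_i\alpha_ia_i=\big[B(\alpha_{\rm sh}-\alpha_{\rm le}),\ \alpha_{\rm sh}+\alpha_{\rm le},\ \Xi^\top\alpha\big]. \tag{8}$$

**Lemma 2.** *Suppose that $1\le k\le n/3$, $\ d\ge(2+\eta)k\log(n/k)$ and $d/k\to\infty$. There is $c_\eta>0$ such that, with probability tending to one,*

$$\gamma\ge c_\eta\min\big(B,\sqrt{d/k}\big)\qquad\text{and}\qquad r^2\le B^2+1+9d .$$

*Proof.* Choose $\kappa\in(1,2]$ with $\kappa':=\kappa\sqrt{2/(2+\eta)}<1$. Put $t=\sqrt{2\log(n/k)}$ and

$$S=\{\alpha\ge0:\ |\alpha|=1,\ \alpha_{\rm sh}\le\kappa\alpha_{\rm le}\}.$$

For $\alpha\in S$, add the nonnegative number $t(\kappa\alpha_{\rm le}-\alpha_{\rm sh})$ to $\langle g,\alpha\rangle$ and apply Cauchy–Schwarz:

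$$\langle g,\alpha\rangle\le\Big(\sum_{i\text{ shortcut}}(g_i-t)_+^2+\sum_{i\text{ leftover}}(g_i+\kappa t)^2\Big)^{1/2}.$$

Since $\mathbb E(g_i-t)_+^2\le e^{-t^2/2}=k/n$, we get

$$\operatorname{gw}(S)\le\sqrt{k(2+\kappa^2t^2)}\le\kappa'\sqrt d+\sqrt{2k}.$$

The unit sphere of $\mathbb R^{d-2}$ has width at least $\sqrt{d-3}$. By Fact 2 with $\tau=d^{1/4}$, with probability tending to one, $|\Xi^\top\alpha|\ge\frac{1-\kappa'}2\sqrt d$ for all $\alpha\in S$.

By the minimax theorem and (8),

$$\gamma=\min_\alpha\big|[B(\alpha_{\rm sh}-\alpha_{\rm le}),\ \Xi^\top\alpha]\big|,$$

where $\alpha$ ranges over probability vectors. If $\alpha_{\rm sh}>\kappa\alpha_{\rm le}$, the first coordinate is at least $B\frac{\kappa-1}{\kappa+1}$. Otherwise $\alpha/|\alpha|\in S$ and $|\alpha|\ge\alpha_{\rm le}/\sqrt k\ge1/(3\sqrt k)$, so $|\Xi^\top\alpha|\ge\frac{1-\kappa'}6\sqrt{d/k}$. This proves the bound on $\gamma$.

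Finally, $\log n\le k\log(n/k)\le d/2$, and $\mathbb P(|\delta_i|>3\sqrt d)\le e^{-2d}$. A union bound gives the bound on $r$. ∎

### A.2 Proof of Theorem 1

**One rotation raises all margins.** Let $v\perp u$ be a unit vector with $\langle a_i,v\rangle\ge\gamma$ for all $i$. Choose $\phi\in(0,\pi/2)$ with $\tan(\phi/2)=\varepsilon/2$, so that

$$\sin\phi=\frac{\varepsilon}{1+\varepsilon^2/4}\ge\frac{4\varepsilon}5.$$

Let $G\in SO(d)$ rotate $u$ toward $v$ by the angle $\phi$ and fix the orthogonal complement of their span.

Take a unit vector $p$ with $\langle p,u\rangle\ge\varepsilon$. The difference $Gp-p$ lies in the span of $u$ and $v$, and its length is at most $2\sin(\phi/2)\le\varepsilon$. Moreover,

$$\langle Gp-p,v\rangle=\sin\phi\,\langle p,u\rangle-(1-\cos\phi)\langle p,v\rangle\ge\sin\phi\,\big(\varepsilon-\tan(\phi/2)\big)\ge\tfrac25\varepsilon^2 .$$

Using $|\langle a_i,u\rangle|\le1$ and $\varepsilon\gamma\ge5$, we obtain

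$$\langle a_i,Gp\rangle-\langle a_i,p\rangle\ge\tfrac25\varepsilon^2\gamma-\varepsilon\ge\tfrac15\varepsilon^2\gamma\qquad\text{for all }i. \tag{9}$$

**Nearby bases have a smaller optimal value.** Write $U=Q^\top$, which is also uniform on $SO(d)$. Define

$$V(U)=\inf_wJ\big((\langle a_i,Uw\rangle)_{i\le n},\,w\big).$$

Let $E$ be the set of $U$ for which some minimizer $w\ne0$ has $\langle Uw,u\rangle\ge\varepsilon|w|$. The function $V$ is finite on $E$. Projections of Borel sets are measurable for the completed Haar measure. So $V$ is measurable and agrees almost everywhere with a Borel function, and $E$ is measurable as well.

Put $s=\varepsilon^2\gamma/(5r)$. Let $U\in E$, with minimizer $w$ as above, and let $\|U'-GU\|_F<s$. Applying (9) to $p=Uw/|w|$ gives, for every $i$,

$$\langle a_i,U'w\rangle>\langle a_i,GUw\rangle-rs|w|\ge\langle a_i,Uw\rangle .$$

By Definition 1, some positive multiple of $w$ has objective value below $V(U)$ in the basis $U'$. Thus

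$$U\in E\ \text{ and }\ \|U'-GU\|_F<s\quad\Longrightarrow\quad V(U')<V(U). \tag{10}$$

**Concluding the proof.** Suppose $\mathbb P(E)>0$, and let $t$ be a median of $V$ conditional on $E$. The sets

$$E_-=E\cap\{V\le t\},\qquad E_+=E\cap\{V\ge t\}$$

each have probability at least $\mathbb P(E)/2$. By invariance of Haar measure, so does $GE_-$. By (10), every point at distance less than $s$ from $GE_-$ has $V<t$. Hence $GE_-$ and $E_+$ are at distance at least $s$. Inequality (5) gives $\mathbb P(E)/2\le e^{-(d-2)s^2/96}$, which is the claim. ∎

### A.3 Proof of Theorem 2

Every $\theta\in\operatorname{conv}\{a_i\}$ has $|\theta|\ge\gamma$ and $\langle\theta,u\rangle\le1$. Writing $\hat\theta=\theta/|\theta|$, we get $\langle\hat\theta,u\rangle\le1/\gamma$. In the Euclidean norm, a reachable $w$ is a positive multiple of $Q\theta$. This proves the first claim.

For a general norm, put $\varepsilon=C_0\sqrt\omega$, where $C_0$ is a large absolute constant. We may assume $\varepsilon\le1/10$, since otherwise the bound is trivial for large $C$. Put $t=\sqrt\varepsilon$ and $s=\lceil r^2/(\varepsilon\gamma)^2\rceil$. Because $r\ge\gamma$,

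$$s\ge\varepsilon^{-2}\qquad\text{and}\qquad s\log n\le 2d\omega^2/\varepsilon^2=2d\varepsilon^2/C_0^4. \tag{11}$$

**A net.** By Maurey's sampling argument (Vershynin, 2018, proof of Theorem 0.0.2), each $\theta\in\operatorname{conv}\{a_i\}$ is within $r/\sqrt s\le\varepsilon|\theta|$ of an average $\theta'$ of $s$ of the $a_i$, with repetitions allowed. Then $|\hat\theta-\hat\theta'|\le2\varepsilon$. Let $\mathcal N$ consist of the vectors $\hat\theta'$ and $\hat\theta'+tu$ for all such averages. It has at most $2n^s$ elements, each of length at most $2$.

**Uniform concentration.** Let $j_0=\lceil1/\varepsilon\rceil$, and choose $0=\rho_0<\dots<\rho_{j_0}$ with $M(\rho_j)=j/j_0$. Apply (7), with deviation $\varepsilon$, to every $\rho_j$ and every $e\in\mathcal N$. By (11), for large $C_0$ the total failure probability is at most

$$4(j_0+1)n^se^{-cd\varepsilon^2}\le n^{2s}e^{-cd\varepsilon^2}\le1/n .$$

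Work outside this failure event. For $\rho\ge\rho_{j_0}$ we have $N_\rho=|\cdot|$. Monotonicity in $\rho$ therefore gives $\big|N_\rho(Qe)-M(\rho)|e|\big|\le2\varepsilon|e|\le4\varepsilon$ for all $\rho$ and all $e\in\mathcal N$. Both terms are $1$-Lipschitz in $e$. So for every $\theta\in\operatorname{conv}\{a_i\}$ and every $\rho$,

$$\big|N_\rho(Qe)-M(\rho)|e|\big|\le8\varepsilon\qquad\text{for }e\in\{\hat\theta,\ \hat\theta+tu\}.$$

**Concluding the proof.** Let $w$ be reachable through $\theta$. Scale it so that $|w|=1$, and set $\rho=\|w\|$. Then $w$ attains the maximum that defines $N_\rho(Q\hat\theta)$. Hence

$$
\begin{aligned}
t\langle w,Qu\rangle&\le N_\rho\big(Q(\hat\theta+tu)\big)-N_\rho(Q\hat\theta)\\
&\le M(\rho)\big(|\hat\theta+tu|-1\big)+16\varepsilon\ \le\ \frac t\gamma+\frac{t^2}2+16\varepsilon .
\end{aligned}
$$

Dividing by $t$ gives $\langle w,Qu\rangle\le1/\gamma+17\sqrt\varepsilon$. ∎

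### A.4 Proof of Theorem 3

**Part (a).** By Lemma 2, with probability tending to one, $r^2\le11d$ and $\gamma\ge c_\eta\min(B,\sqrt{d/k})\to\infty$. Condition on such a sample. Theorem 1 with $\varepsilon=\gamma^{-1/4}$ has failure probability at most $2e^{-c\gamma}$. Lemma 1 then bounds the worst-group accuracy of every minimizer by $\frac12+\gamma^{-1/4}$. The claims about reachable predictors follow in the same way from Theorem 2, since $\omega\le\sqrt{11\log n}/\gamma$.

**Part (b).** Let $D=\{\alpha\ge0:\alpha_{\rm sh}=\alpha_{\rm le}\}$, and let $T$ be the set of unit vectors in $D$.

To bound $\operatorname{gw}(T)$ from below, split the shortcut group into $h=\lceil k\log(n/k)\rceil$ blocks, each of size at least $\lfloor(n-k)/h\rfloor=(n/k)^{1-o(1)}$. Given $g$, put weight $1/h$ on the largest coordinate in each block and weight $1/k$ on each leftover sample. This vector lies in $D$ and has length $\sqrt{1/k+1/h}=(1+o(1))/\sqrt k$. The expected maximum of $N$ standard Gaussians is $(1-o(1))\sqrt{2\log N}$, so

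$$\operatorname{gw}(T)\ge(1-o(1))\sqrt{2k\log(n/k)} .$$

Apply Fact 2 to $\Xi^\top$, with $S$ the unit sphere of $\mathbb R^{d-2}$ and $\tau=(k\log(n/k))^{1/4}$. We have $\operatorname{gw}(S)\le\sqrt d$. So with probability tending to one, every unit vector has positive inner product with some element of the convex cone $\Xi^\top D$. That cone is then all of $\mathbb R^{d-2}$.

Add two elements of $D$ whose images are nonzero and opposite, and normalize the sum to a probability vector $\alpha$. By (8), $\sum_i\alpha_ia_i=u$. Any $w$ whose margins are all at least $1$ therefore has $\langle w,Qu\rangle\ge1$. The vector $Qu$ has all margins equal to $1$, so it is the unique shortest such $w$. ∎

### A.5 Proof of Theorem 4

**Lemma 3.** *The ReLU networks of Section 3 are $4$-clippable for each of the four matrix norms. For the Frobenius norm, one can take $K=2$ and $\|\cdot\|=|\cdot|$. A minimizer of (3) with finite value is $b$-economical whenever $\ell(b)$ is at most its training loss.*

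*Proof.* To compute $b\operatorname{clip}\langle w,\cdot\rangle$, use two first-layer units with weights $w$ and biases $\pm1$. Combine them with weights $(1,-1)$. The result, $\operatorname{clip}\langle w,\cdot\rangle+1$, is nonnegative, so it passes through any further layers along one path of unit weights. Multiply the last layer by $b$ and use the output bias $-b$.

The product of the layer norms is $2|b||w|$ for the Frobenius and spectral norms, and $4|b|\|w\|_1$ for the entrywise $\ell_1$ norm. Condition 1 holds with $\|\cdot\|=|\cdot|$ and $\|\cdot\|=\|\cdot\|_1$ respectively, because these matrix norms dominate the $\ell_2\to\ell_2$ and $\ell_\infty\to\ell_\infty$ operator norms.

For the entrywise $\ell_\infty$ norm, let $h_1,\dots,h_{L-1}$ be the hidden widths and $H$ their product. Then $|f(x)-f(x')|\le R(f)H\|x-x'\|_1$, which is condition 1 for $\|\cdot\|=\|\cdot\|_\infty/H$. Use $\lfloor h_1/2\rfloor$ copies of each first-layer unit and all units of the later layers, with weights $\pm1$. This multiplies the output by at least $H/3$. Rescaling the last layer gives condition 2 with $K=3$.

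For the last claim, the AM–GM inequality gives $\sum_l\|W_l\|^p\ge L\,R(f)^{p/L}$. Equality can be achieved without changing the function, by rescaling layers and biases. (If $R(f)=0$, the function is constant and all weights can be set to zero.) So a network $g$ with uniform margin $b$ and $R(g)<R(f)$ would, after rescaling, have no larger loss and a strictly smaller penalty. ∎

**Lemma 4.** *Fix a sample from task (1) and a norm. Let $\varepsilon=C_1\omega$, where $C_1$ is a large absolute constant, and suppose $\varepsilon\le1/8$. With probability at least $1-1/n$, there are vectors $w_0,p,q$, with $q$ supported on the noise coordinates, such that*

$$\min_i\langle w_0,Qa_i\rangle\ge1,\qquad Qu=p+Qq,\qquad\|w_0\|\,\|p\|_*\le\frac{24}\gamma,\qquad|q|\le6\varepsilon .$$

*Proof.* Let $v$ attain the maximum that defines $\gamma$, and choose $\rho$ with $M(\rho)=\varepsilon$. Since $r\ge\gamma$, we have $\varepsilon\ge C_1\sqrt{\log n/d}$. By (7), with probability at least $1-\frac1{2n}$,

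$$\varepsilon/2\le N_\rho(Qe)\le2\varepsilon\qquad\text{for }e\in\{e_1,e_2,v\}.$$

Let $w$ attain the maximum that defines $N_\rho(Qv)$, chosen as a measurable function of $Qv$ alone. Write $a_i=\langle a_i,v\rangle v+a_i^\perp$. Given $Qv$, the vector $Qa_i^\perp$ is uniform on a sphere of radius at most $r$ in $(Qv)^\perp$. By Fact 1 and a union bound, with probability at least $1-\frac1{2n}$,

$$|\langle w,Qa_i^\perp\rangle|\le\frac{C_1r}4\sqrt{\frac{\log n}d}=\frac{\varepsilon\gamma}4\qquad\text{for all }i.$$

On both events, all margins of $w$ are at least $\varepsilon\gamma/4$. Put $w_0=4w/(\varepsilon\gamma)$, so that $\|w_0\|\le4\rho/(\varepsilon\gamma)$.

By (6), for $j=1,2$ we can write $Qe_j=p_j+Qq_j$ with $\|p_j\|_*\le2\varepsilon/\rho$ and $|q_j|\le2\varepsilon\le\frac14$. Split $q_j=q_j'+q_j''$ into its part in $\operatorname{span}(e_1,e_2)$ and its noise part. Then $Q(e_j-q_j')=p_j+Qq_j''$.

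The $2\times2$ matrix with columns $e_j-q_j'$ is within $\frac12$ of the identity in operator norm. Hence $u=\sum_j\beta_j(e_j-q_j')$ with $|\beta_1|+|\beta_2|\le2\sqrt2\le3$. Set $p=\sum_j\beta_jp_j$ and $q=\sum_j\beta_jq_j''$. Then $Qu=p+Qq$, $\ \|p\|_*\le6\varepsilon/\rho$ and $|q|\le6\varepsilon$. ∎

**Proof of part (a).** Take $C=8C_1$. If $C_1\omega>1/8$, the bound is trivial. Otherwise work on the event of Lemma 4.

The model $b\operatorname{clip}\langle w_0,\cdot\rangle$ has uniform margin $b$, so a $b$-economical $f$ has $R(f)\le K|b|\|w_0\|$. Regard $q$ as a noise vector. For every $\delta$,

$$Q[Bz,\,z,\,\delta]=Q[Bz,\,-z,\,\delta+2zq]+2zp .$$

So the values of $f$ at $Q[Bz,z,\delta]$ and $Q[Bz,-z,\delta+2zq]$ differ by at most $2R(f)\|p\|_*\le48K|b|/\gamma$. If $f$ classifies the second point correctly, then its margin on the first is less than $48K|b|/\gamma$. By Pinsker's inequality, the laws of $\delta$ and $\delta+2zq$ are within total variation distance $|q|\le C\omega$. The claim follows. ∎

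**Proof of part (b).** The Frobenius norm is rotation invariant, so we may take $Q=I$. Let $v$ attain the maximum that defines $\gamma$. Comparing $f$ with $b\operatorname{clip}(\langle v,\cdot\rangle/\gamma)$ gives

$$R(f)\le\Lambda:=2|b|/\gamma .$$

If $b=0$, then $f$ is constant and some group has accuracy $0$. Assume $b\ne0$.

Let $W=\big(\prod_{l\ge2}\|W_l\|_F\big)W_1$. Then $\|W\|_F\le\Lambda$ and $|f(x)-f(x')|\le|W(x-x')|$. With $c_z=f([Bz,0,0])$, this gives

$$|f([Bz,y,\delta])-c_z|\le|W[0,y,\delta]|. \tag{12}$$

With probability at least $1-e^{-n/2}$, the matrix with rows $\delta_i$ has operator norm at most $2\sqrt n+\sqrt d\le3\sqrt n$. The matrix with rows $[0,y_i,\delta_i]$ then has operator norm at most $4\sqrt n$. By (12), $\frac1n\sum_i|f(x_i)-c_{z_i}|^2\le16\Lambda^2$. So some $z$ has

$$|c_z|\ge|b|/2-4\Lambda=(\gamma/4-4)\Lambda .$$

We may assume $\gamma>24$. Consider the group with this $z$ and with $y=-\operatorname{sign}(c_z)$. By (12), a correct prediction requires $|W[0,0,\delta]|>(\gamma/4-5)\Lambda$. The left side is $\Lambda$-Lipschitz in $\delta$ and has mean at most $\Lambda$. Gaussian concentration bounds the probability by $\exp(-\frac12(\gamma/4-6)^2)$. ∎

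### A.6 Proof of Theorem 5

Both classes occur, because $\widehat\Sigma$ is invertible. Let $\pi_+,\pi_->0$ be their proportions. For a minimizer $f$, put

$$W=\Big(\prod_{l\ge2}\|W_l\|_F\Big)W_1,\qquad\Lambda^2=\operatorname{tr}(W\widehat\Sigma W^\top).$$

As above, $|f(x)-f(x')|\le|W(x-x')|$. By the AM–GM inequality, the penalty of $f$ is at least $\lambda L\Lambda^{2/L}$.

**Decomposing the variance.** Let $V_+$ and $V_-$ be the total variances of the vectors $Wx_i$ within the two classes. Let $D$ be the squared distance between their class means. Then

$$\Lambda^2=\pi_+\pi_-D+\pi_+V_++\pi_-V_- .$$

Draw $i$ uniformly from the positive class and, independently, $j$ uniformly from the negative class. We have $\mathbb E|W(x_i-x_j)|^2=D+V_++V_-$. So $\Lambda_{ij}^2:=\pi_+\pi_-\big(f(x_i)-f(x_j)\big)^2$ satisfies

$$\mathbb E\Lambda_{ij}^2\le\Lambda^2-\pi_+^2V_+-\pi_-^2V_- . \tag{13}$$

**A random competitor.** Define

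$$g_{ij}(x)=f(x_j)+\tfrac12\big(f(x_i)-f(x_j)\big)\,\sigma(\langle u,x\rangle+1).$$

This function equals $f(x_i)$ on the whole positive class and $f(x_j)$ on the whole negative class. Its expected training loss therefore equals the training loss of $f$, whatever $\ell$ is.

A network with one active unit per layer computes $g_{ij}$. (For $L=1$, drop $\sigma$.) Since $u^\top\widehat\Sigma u=4\pi_+\pi_-$, balancing its layers gives it the penalty $\lambda L(\Lambda_{ij}^2)^{1/L}$. By Jensen's inequality and (13), its expected penalty is at most

$$\lambda L\big(\Lambda^2-\pi_+^2V_+-\pi_-^2V_-\big)^{1/L}.$$

If $V_++V_->0$, some $g_{ij}$ has a strictly smaller objective than $f$. Hence $V_+=V_-=0$.

**Concluding the proof.** The matrix $W$ vanishes on all differences of samples from the same class. These differences lie in $u^\perp$. Together with one difference across classes, they span $\mathbb R^d$, because $\widehat\Sigma$ is invertible. So they span $u^\perp$, and the rows of $W$ are multiples of $u$.

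If $\prod_{l\ge2}\|W_l\|_F>0$, the same holds for $W_1$. Otherwise $f$ is constant. Optimality then forces its penalty to be zero, and so $W_1=0$.

In task (1), $\widehat\Sigma$ is invertible exactly when the matrix with rows $[1,x_i]$ has rank $d+1$. Its first three columns are linearly independent when three values of $(y,z)$ occur. For $n\ge d+1$, each of the $d-2$ independent Gaussian columns almost surely raises the rank by one. ∎
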